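\documentclass[sort&compress,3p,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newcommand{\ind}{\mathds{1}}
\newcommand{\ew}{\mathrm{E}}
\newcommand{\pr}{\mathrm{Pr}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\allowdisplaybreaks

\begin{frontmatter}

\title{Simultaneous inference for all partial areas under ROC curves---sample sizes and the efficiency conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wechsung and Konietschke conjectured that diagnostic markers are compared more efficiently by partial areas under their ROC curves than by the total area (AUC), and they asked for inference that is simultaneous over the choice of the curve segment. We treat both problems for a fixed number of continuous markers with arbitrary dependence. Efficiency is measured by the sample size of tests that keep their level over this whole model. We construct finite sample simultaneous confidence intervals and tests for all contrasts of all partial AUCs. At every distribution they match the best procedure for any single contrast and segment, the total AUC included, at the price of a logarithmic factor in the sample size. This factor is unavoidable. For two markers and equal group sizes, let $N$ be the Hellinger lower bound on the sample size needed to show that the first ROC curve is somewhere above the second. Up to constant and logarithmic factors, partial AUCs need $N$ subjects if the maximal correlation of the markers is bounded away from one, at most $N^{3/2}$ if the slopes of the curves are Lipschitz and bounded away from zero and infinity, and at most $N^2$ in general. The total AUC can need $N^4$ subjects, even for independent markers with concave, non-crossing curves. The exponents $3/2$ and $2$ are sharp, and so is $4$ for non-crossing curves. The constants are not calibrated for practical use.
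\end{abstract}

\end{frontmatter}

\section{Introduction}

A diagnostic trial typically measures several markers on the same diseased and non-diseased subjects and asks which marker separates the two groups best. The customary answer compares the areas under the receiver operating characteristic (ROC) curves \cite{delong}. The total area (AUC) averages over all cut-off values, many of which no clinician would use. Partial AUCs restrict the comparison to a window in the ROC diagram, defined by bounds on the false positive rate \cite{mcclish,dodd} or on both error rates \cite{yang}.

Discarding part of the curve looks like a loss of information, but there is evidence to the contrary. Ma et al.\ \cite{ma} found families of non-crossing curves for which the partial AUC gives the more powerful comparison, and Yang et al.\ \cite{yang} observed gains in simulations. Wechsung and Konietschke \cite{wk} constructed an asymptotically valid multiple contrast test for a fixed window and conjectured that inference about partial areas is more efficient than inference about the total area. They supported the conjecture by simulations and by a comparison of asymptotic variances at equal effect sizes, which they describe as heuristic.

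Their discussion leaves three questions. First, a smaller window changes the effect as well as the variance, so the best window depends on the unknown distribution. What does it cost to choose it from the data? Second, once effect and variance are both accounted for, how does the best window compare with the total AUC, and with any other way of comparing ROC curves? Third, they suspect that under strong dependence the discarded parts of the curves carry useful information. How much can a window lose in this way?

We answer these questions for continuous markers and for procedures that keep their level at finite sample sizes over the whole nonparametric model. Our procedure reports the range of each contrast over a Hellinger ball around the empirical distribution. We show that this range is squeezed between the ranges over two Hellinger balls around the true distribution, simultaneously for all contrasts and windows. No smoothness, non-degeneracy or dependence condition is needed. As a consequence, searching over all windows costs one logarithmic factor in the sample size, compared with a test that is tailored to one window and to the true distribution. In particular, no test for the total AUC can be much better than the search.

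We then compare two markers in a balanced design. If their maximal correlation is bounded away from one, the search is within a squared logarithm of \emph{every} test of the hypothesis that the first marker is nowhere better than the second. The total AUC has no such property. For accurate binormal markers it can need almost the square of the sample size that suffices for a partial AUC, and for other concave, non-crossing curves the fourth power. Under strong dependence a window can lose a polynomial factor too, and we determine the exponents. For regular curves, no test that has to work uniformly over the alternatives improves on the search by more than logarithmic factors.

Several of our tools have a history. Confidence intervals from divergence balls around the empirical distribution go back to empirical likelihood \cite{owen,baggerly}; asymptotic versions for a single partial AUC are given in \cite{qin,zhao}. The Hellinger modulus as a benchmark is due to Donoho and Liu \cite{donoho}, building on Le Cam \cite{lecam}. For the mean of a nonnegative variable, Zhu and Duchi \cite{zhu} show that a finite sample valid likelihood ratio test detects all alternatives that the Hellinger bound allows. Our parameters, by contrast, are not linear in the distribution and need not be differentiable. Pensia et al.\ \cite{pensia} show that thresholding loses only a logarithmic factor in a test between two simple hypotheses; Theorem~\ref{thm:eff}(b) is a composite relative of that result. Tests that compare entire correlated ROC curves were proposed in \cite{venkatraman,hsu}. We know of no earlier optimality result for partial AUC contrasts that holds at every distribution.

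Section~\ref{sec:model} sets up the model and Section~\ref{sec:test} defines the procedure. Section~\ref{sec:results} contains the main results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses interpretation and limitations. All proofs are in the appendix.

\section{The statistical model---windows, hypotheses and sample sizes}\label{sec:model}

We use the model of \cite{wk}, in which $\kappa$ markers or factor level combinations are observed on every subject.

\begin{definition}
Let $P=(P^{(0)},P^{(1)})$ be a pair of distributions on $\Rbb^\kappa$ with marginal distribution functions $F_1,\dots,F_\kappa$ and $G_1,\dots,G_\kappa$. We write $P\in\cp$ if all of these are continuous, and $P\in\bar\cp$ if, for each $i$, the functions $F_i$ and $G_i$ have no common jump. For an unknown $P\in\cp$ we observe independent vectors $\xi_1,\dots,\xi_\alpha\sim P^{(0)}$ (non-diseased) and $\eta_1,\dots,\eta_\beta\sim P^{(1)}$ (diseased). The pair of empirical distributions is $\hat P$. It belongs to $\bar\cp$ almost surely. \qed
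\end{definition}

It is convenient to plot the false negative rate in place of the true positive rate. The ROC curve of marker $i$ then consists of the points
\[
z_i(t)=\big(x_i(t),y_i(t)\big)=\big(1-F_i(t),\,G_i(t)\big),\qquad t\in[-\infty,\infty].
\]
Points of the diagram are written $w=(w_0,w_1)$, and inequalities between them are meant in both coordinates. The region under the usual ROC curve becomes
\[
\Omega_i=\{w\in(0,1)^2\colon w>z_i(t)\text{ for some }t\}.
\]
We write $|\cdot|$ for area and ignore sets of area zero.

\begin{definition}
A \emph{window} is a closed rectangle $W\subset[0,1]^2$ with sides parallel to the axes. Its partial AUC is the vector $\theta_W=\theta_W[P]$ with components $\theta_W(i)=|W\cap\Omega_i|$. For $c\in\Rbb^\kappa$ we consider the hypothesis
\[
\ch_{c,W}=\{Q\in\cp\colon\langle c,\theta_W[Q]\rangle\le0\}.
\]
A test of a hypothesis has \emph{level} $\delta$ if it rejects with probability at most $\delta$ under every element of the hypothesis. Throughout, $0<\delta\le1/10$. \qed
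\end{definition}

The \emph{two-way window} $W_{p,q}=[0,p]\times[0,1-q]$ gives the parameter $\theta_{p,q}$ of \cite{yang,wk}, and $W_{1,0}$ gives the total AUC. Vertical and horizontal strips give the partial AUCs based on one error rate. Two-sided hypotheses are covered by using both $c$ and $-c$.

Let $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ be the squared Hellinger distance. For pairs we put
\begin{align*}
h^2(P,Q)&=h^2(P^{(0)},Q^{(0)})+h^2(P^{(1)},Q^{(1)}),\\
D(P,Q)&=\alpha\,h^2(P^{(0)},Q^{(0)})+\beta\,h^2(P^{(1)},Q^{(1)}).
\end{align*}
The distance to a set is the infimum over its elements. The efficiency comparisons will use the following quantities.

\begin{definition}\label{def:N}
Let $\kappa=2$, $\alpha=\beta=n$ and $c=(1,-1)^\top$, and write $\ch_W=\ch_{c,W}$. The hypothesis that marker 1 is nowhere better than marker 2 is
\[
\ch_*=\bigcap_W\ch_W=\{Q\in\cp\colon\Omega_1\subset\Omega_2\}.
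\]
We put $N_W=1/h^2(P,\ch_W)$ and $N_*=1/h^2(P,\ch_*)$. Furthermore, $N_{\mathrm{tot}}=N_{W_{1,0}}$ and $N_{\mathrm{part}}=\inf_{p,q}N_{W_{p,q}}$. \qed
\end{definition}

We shall see that $N_W$ is, up to a logarithm, the sample size needed to reject $\ch_W$. Clearly $N_*\le N_{\mathrm{part}}\le N_{\mathrm{tot}}$. Every summary index that respects the pointwise order of ROC curves has a one-sided null hypothesis containing $\ch_*$. Hence $N_*$ is a common benchmark for all such indices.

\begin{definition}
Let $\kappa=2$. The \emph{gap} $\gamma=\gamma(P)$ is one minus the supremum, over both groups and all functions $f_1,f_2$ of finite positive variance, of the correlation between $f_1(\text{marker }1)$ and $f_2(\text{marker }2)$. For $\Lambda\ge1$, we call $P$ \emph{$\Lambda$-regular} if each curve $z_i$ is the graph of a differentiable bijection $r_i$ of $[0,1]$ such that $1/\Lambda\le-r_i'\le\Lambda$ and $r_i'$ is $\Lambda$-Lipschitz. \qed
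\end{definition}

Markers that are independent within both groups have $\gamma=1$. A Gaussian copula with correlation $\varrho$ in both groups has $\gamma=1-|\varrho|$.

\section{A nonparametric confidence set and multiple contrast test}\label{sec:test}

A studentized statistic is hard to control uniformly. Its variance may be arbitrarily small when the markers are strongly dependent, and the estimated cut-off values matter when the window is narrow or the curve is steep. We therefore perturb the data and record how far a contrast can move.

\begin{definition}\label{def:test}
Let $L=\log\{(\alpha+\beta)/\delta\}$, let $C_1$ be the constant of Theorem~\ref{thm:main}, and put
\[
\hat{\mathcal B}=\{Q\in\bar\cp\colon D(\hat P,Q)\le C_1L\}.
\]
The interval $\hat I_{c,W}$ is the closed convex hull of $\{\langle c,\theta_W[Q]\rangle\colon Q\in\hat{\mathcal B}\}$. The \emph{all-windows test} rejects $\ch_{c,W}$ if $\langle c,\theta_W[Q]\rangle>0$ for every $Q\in\hat{\mathcal B}$. The population counterpart of $\hat I_{c,W}$ is the closed convex hull $J_{c,W}(P,\rho)$ of $\{\langle c,\theta_W[Q]\rangle\colon Q\in\cp,\ D(P,Q)\le\rho\}$. \qed
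\end{definition}

The elements of $\hat{\mathcal B}$ reweight the observed subjects slightly and may add a small fraction of unobserved ones. Since $\hat P$ and $P$ are mutually singular, $\hat{\mathcal B}$ does not contain $P$ once the samples are large. The validity of the procedure has a different source.

\section{Theoretical main results}\label{sec:results}

The central fact is that every small perturbation of $P$ can be imitated by a small perturbation of $\hat P$, and conversely, as far as one partial AUC per marker is concerned.

\begin{lemma}\label{lem:transfer}
For each $M\ge1$ there is $M'\ge M$, depending only on $M$ and $\kappa$, with the following property. For all $\alpha,\beta,\delta$ and $P\in\cp$ there is an event of probability at least $1-\delta$, the same for all $M$, on which the following holds. Let $(O,O')$ be $(P,\hat P)$ or $(\hat P,P)$, and let $Q^*\in\bar\cp$ satisfy $D(O,Q^*)\le ML$. Then for all windows $W_1,\dots,W_\kappa$ and signs $\sigma_i\in\{-1,1\}$ there is $Q\in\bar\cp$ with
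\[
D(O',Q)\le M'L\qquad\text{and}\qquad\sigma_i\,\theta_{W_i}(i)[Q]\ge\sigma_i\,\theta_{W_i}(i)[Q^*],\quad i=1,\dots,\kappa.
\]
If $O'=P$, then $Q$ can be taken in $\cp$.
\end{lemma}

There is no remainder term in these inequalities. This is why the next theorem covers arbitrarily small windows and arbitrarily small variances.

\begin{theorem}\label{thm:main}
There are constants $C_1\le C_2$, depending only on $\kappa$, such that for all $\alpha,\beta,\delta$ and $P\in\cp$ the following holds with probability at least $1-\delta$, simultaneously for all $c\in\Rbb^\kappa$ and all windows $W$.
\begin{itemize}
\item[(a)] $\langle c,\theta_W[P]\rangle\in J_{c,W}(P,L)\subset\hat I_{c,W}\subset J_{c,W}(P,C_2L)$.
\item[(b)] The all-windows test rejects no true hypothesis, and it rejects every hypothesis with $D(P,\ch_{c,W})>C_2L$.
\end{itemize}
\end{theorem}

In particular, the family-wise error rate is controlled in the strong sense at every sample size. The following lower bounds show how little room is left. Parts (a) and (b) are the classical two-point bounds \cite{lecam,donoho}.

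\begin{theorem}\label{thm:lower}
\leavevmode
\begin{itemize}
\item[(a)] If a level $\delta$ test of a set $\ch\subset\cp$ has power at least $1/2$ at $P\in\cp$, then $D(P,\ch)\ge0.16$.
\item[(b)] Fix $c$ and $W$. An interval that covers $\langle c,\theta_W[Q]\rangle$ with probability at least $1-\delta$ under every $Q\in\cp$ contains the interior of $J_{c,W}(P,1/100)$ with probability at least $0.6$ under $P\in\cp$.
\item[(c)] In the setting of Definition~\ref{def:N} there is an absolute constant $C$ such that, for $N\ge C$ and $n\le N\log N/C$, every level $\delta$ test of $\ch_*$ has power less than $1/2$ at some $P$ with $N_{\mathrm{part}}\le N$.
\end{itemize}
\end{theorem}

Since $D$ is linear in the sample sizes, part (b) has the following meaning. Give a competitor fewer subjects by the factor $100\,C_2L$, but allow it to be designed for one contrast, one window and the true $P$. With probability at least $0.6$, its interval still contains the interior of $J_{c,W}(P,C_2L)$, the interval that encloses $\hat I_{c,W}$. Any procedure that controls the family-wise error rate over the two-way windows yields a level $\delta$ test of $\ch_*$. So, for fixed $\delta$, part (c) shows that the worst-case price of not knowing the window is exactly of logarithmic order.

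Theorems~\ref{thm:main} and \ref{thm:lower} turn the efficiency conjecture into a question about the numbers $N_W$. The remaining results are stated in the setting of Definition~\ref{def:N}.

\begin{theorem}\label{thm:eff}
Let $P\in\cp\setminus\ch_*$. With an absolute constant $C$ and a constant $C_\Lambda$ depending only on $\Lambda$,
\begin{itemize}
\item[(a)] $N_{\mathrm{part}}\le100\,N_*^2$;
\item[(b)] $N_{\mathrm{part}}\le C\gamma^{-1}N_*\log(2+N_*)$ if the gap $\gamma$ is positive;
\item[(c)] $N_{\mathrm{part}}\le C_\Lambda N_*^{3/2}$ if $P$ is $\Lambda$-regular;
\item[(d)] $N_{\mathrm{tot}}\le10^4N_*^4$ if the curves do not cross, that is, if $\Omega_2\subset\Omega_1$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that some level $\delta$ test has power at least $1/2$ at $P$ with $n_0$ subjects per group. There is an absolute constant $C$ such that the following statements hold with probability at least $1-\delta$.
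\begin{itemize}
\item[(a)] If it is a test of $\ch_W$ for some window, for instance a total AUC test, then the all-windows test rejects $\ch_W$ provided that $n\ge Cn_0\log(n_0/\delta)$.
\item[(b)] If it is a test of $\ch_*$ and $\gamma>0$, then the all-windows test rejects $\ch_W$ for some two-way window provided that $n\ge C\gamma^{-1}n_0\log^2\{n_0/(\gamma\delta)\}$.
\end{itemize}
\end{corollary}

Without a gap, the exponent $3/2$ in Theorem~\ref{thm:eff}(c) might be taken for a weakness of partial AUCs. It is in fact shared by all tests that do not know the alternative.

\begin{theorem}\label{thm:minimax}
Let $\mathcal A(N,\Lambda)$ be the set of $\Lambda$-regular $P\in\cp$ with $N_*\le N$. There is an absolute constant $C$ such that the following holds for $N,\Lambda\ge C$.
\begin{itemize}
\item[(a)] If $n\ge C_\Lambda N^{3/2}\log(N/\delta)$, then at every $P\in\mathcal A(N,\Lambda)$ the all-windows test rejects $\ch_W$ for some two-way window with probability at least $1-\delta$.
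\item[(b)] If $n\le N^{3/2}/(C\log^5N)$, then every level $\delta$ test of $\ch_*$ has power less than $1/2$ at some $P\in\mathcal A(N,\Lambda)$ with concave ROC curves.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:main}, part (b) also shows that the exponent in Theorem~\ref{thm:eff}(c) cannot be lowered.

\section{Examples}\label{sec:examples}

\subsection{Total versus partial AUC}

A polynomial advantage of the partial AUC occurs already in the most familiar ROC model. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}\label{prop:binormal}
Let marker $i$ have distribution $\mathcal N(0,1)$ in the non-diseased group and $\mathcal N(m_i,1)$ in the diseased group, where $m_2\ge2$ and $m_1\ge m_2+1/m_2$. The dependence is arbitrary. Let $v=\Phi(-m_2/\sqrt2)$ be one minus the total AUC of marker 2. Then, with an absolute constant $C$,
\[
N_{\mathrm{tot}}\ge\frac1{4v},\qquad N_{\mathrm{part}}\le\frac{C\log^{1/4}(1/v)}{\sqrt v}.
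\]
The second bound is attained by the window with $p=1-q=0.9\,\Phi(-m_2/2)$.
\end{proposition}

For crossing curves, $N_{\mathrm{tot}}$ may be infinite. For non-crossing curves, the bound in Theorem~\ref{thm:eff}(d) is attained.

\begin{proposition}\label{prop:four}
There is an absolute constant $C$ such that for every $N\ge C$ some $P$ with $\gamma=1$ and concave, non-crossing ROC curves satisfies $N_{\mathrm{part}}\le CN$ and $N_{\mathrm{tot}}\ge N^4/C$.
\end{proposition}

\subsection{Strongly dependent markers}

The last example shows that Theorem~\ref{thm:eff}(a) is sharp, and that the minimum of the bounds (a) and (b) is sharp up to the logarithm for every size of the gap.

\begin{proposition}\label{prop:kink}
There is an absolute constant $C$ such that for every $N\ge C$ and $\gamma_0\in(0,1]$ some $P$ with $\gamma\ge\gamma_0$ and concave ROC curves satisfies $N_*\le CN$ and
\[
N_W\ge N\min\{N,1/\gamma_0\}/C\qquad\text{for every window }W.
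\]
\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{The notion of validity}

The conjecture in \cite{wk} is informal, and we have given it one precise meaning. All our lower bounds concern tests that keep their level over the whole nonparametric null hypothesis at the given sample size. Such a test must allow for a fraction of order $1/n$ of atypical subjects who did not appear in the sample, much as in the argument of Bahadur and Savage \cite{bahadur}. This is what limits the total AUC in Proposition~\ref{prop:binormal}. The bounds need not apply to parametric tests or to tests that are valid only in a pointwise asymptotic sense. In particular, we have not computed the local asymptotic power of the bootstrap test of \cite{wk}.

\subsection{Power comparison}

In the sense just described, both expectations voiced in \cite{wk} are correct. A search over partial AUCs never loses more than a logarithmic factor against the total AUC, and it can gain a polynomial factor. At the same time, strong dependence can make information available that no single window uses.

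The proofs show two ways in which the latter happens. In Proposition~\ref{prop:kink}, the paired data reveal that marker 1 is better at some cut-off value long before they reveal where this cut-off lies in the ROC diagram. In Theorem~\ref{thm:minimax}(b), strong dependence makes the errors on many short segments independent, and the evidence is spread thinly over an unknown subset of them.

\subsection{Conclusion}

Theorem~\ref{thm:main} allows the contrasts and windows to be chosen after the curves have been inspected. It applies equally to any subfamily of clinically admissible windows. By contrast, the windows behind Theorem~\ref{thm:eff} are selected on statistical grounds alone. In parts (a) and (b), they are windows that only the better marker reaches.

Our results concern orders of magnitude. We have not calibrated $C_1$, and the end points of $\hat I_{c,W}$ solve optimization problems for which we offer no efficient algorithm. Ties and a growing number of markers are not covered. The powers of the logarithm in Corollary~\ref{cor}(b) and Theorem~\ref{thm:minimax} are not claimed to be optimal.

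\appendix

\section{Proofs}

We write $\mu f=\int f\,d\mu$. The symbol $\lesssim$ denotes an inequality up to a constant factor, and $\xi,\eta$ are generic independent observations from the two groups.

\subsection*{Preliminaries}

The total variation distance satisfies $\mathrm{TV}\le h$ and $h^2\le2\,\mathrm{TV}$, and $h^2$ is subadditive over products. Writing $d\nu-d\mu=2\sqrt{d\mu}\,(\sqrt{d\nu}-\sqrt{d\mu})+(\sqrt{d\nu}-\sqrt{d\mu})^2$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:H}
\int|f|\,d|\nu-\mu|\le2h(\mu,\nu)\sqrt{\mu f^2}+h^2(\mu,\nu)\sup|f|.
\end{equation}

The boundary of $\Omega_i$ has area zero, so $\Omega_i$ agrees with $\{w\colon F_i^{-1}(1-w_0)<G_i^{-1}(w_1)\}$. The quantile transformation therefore yields, for $a\le b$,
\begin{equation}\label{eq:area}
\pr\{a<\xi(i)<\eta(i)\le b\}=\big|\Omega_i\cap\{w\le(x_i(a),y_i(b))\}\big|.
\end{equation}
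Only cut-offs $t\in[a,b]$ contribute to the set on the right. The same representation shows that, for a pair in $\bar\cp$, changing the sign of marker $i$ replaces $\Omega_i$ by its complement, rotated by $180$ degrees about the centre of the square.

We use two kinds of perturbation, a tilt and a shift.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a probability measure, and suppose that $\mu\zeta^2\le\rho$ and $|\mu\zeta|\le\rho$. There is a probability measure $\mu'\ll\mu$ with $h^2(\mu,\mu')\le4\rho$ and $|\mu'f-\mu\{(1+\zeta)f\}|\le2\rho$ whenever $|f|\le1$.
\end{lemma}

\begin{proof}
If $\rho>1/2$, take $\mu'=\mu$. Otherwise let $d\mu'=(1+\zeta)_+\,d\mu/Z$, where $Z$ normalizes. Since $0\le(1+\zeta)_+-(1+\zeta)\le\zeta^2/4$, we have $|Z-1|\le5\rho/4$, and the second claim follows. The function $(1+\zeta)_+^{1/2}-1$ is bounded in modulus by $|\zeta|$. Its $L^2(\mu)$ norm is thus at most $\sqrt\rho$, and so is $|\sqrt Z-1|$. The triangle inequality gives the first claim.
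\end{proof}

\begin{lemma}\label{lem:shift}
Let $Q\in\bar\cp$, $\eps=(\eps_0,\eps_1)>0$ and $i\le\kappa$. There is $Q'\in\bar\cp$ with $h^2(Q^{(j)},Q'^{(j)})\le2\eps_j$ for $j=0,1$, with the same marginals for all other markers, and with
\[
\Omega_i[Q']\supset\{w\in(0,1)^2\colon w>z_i(t)-\eps\text{ for some }t\},
\]
where $z_i$ is the curve of $Q$. If $Q\in\cp$, then $Q'\in\cp$.
\end{lemma}

\begin{proof}
We may assume $\eps_0,\eps_1\le1$. Choose $T>0$ with $x_i(T)\le\eps_0$ and $y_i(-T)\le\eps_1$. In the non-diseased group, replace the largest $\eps_0$-fraction of the values of marker $i$ by uniform values in $[-T-1,-T]$, splitting an atom if necessary. In the diseased group, replace the smallest $\eps_1$-fraction by uniform values in $[T,T+1]$. The total variation distances are at most $\eps_0$ and $\eps_1$. For $|t|\le T$ the new curve is $z_i'(t)=(z_i(t)-\eps)_+$. For $t>T$ we have $z_i'(T)\le(z_i(t)-\eps)_+$, and likewise with $-T$ for $t<-T$.
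\end{proof}

\subsection*{Simultaneous inference}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
A change of sign of marker $i$, together with a rotation of $W_i$, turns the case $\sigma_i=-1$ into the case $\sigma_i=1$. It thus suffices to treat $\sigma_1=\dots=\sigma_\kappa=1$ on an event of probability at least $1-2^{-\kappa}\delta$. Write $P=(\mu,\nu)$ and $\hat P=(\hat\mu,\hat\nu)$, and put $\bar n=\alpha+\beta$, $\tau_0=L/\alpha$ and $\tau_1=L/\beta$. Note that $\tau_0,\tau_1\ge1/\bar n$.

\emph{Step 1: the event.} In this step, constants depend only on $\kappa$. For each marker, fix a grid in $[-\infty,\infty]$ that contains $\pm\infty$, has at most $2\bar n$ points, and is such that $F_i$ and $G_i$ increase by at most $1/\bar n$ between neighbouring points. For grid points $a_i\le b_i$, put
\[
A_i=F_i(b_i)-F_i(a_i)+\tau_0,\qquad B_i=G_i(b_i)-G_i(a_i)+\tau_1,
\]
and define a bilinear form on finite signed measures by
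\[
K_i(m,m')=(m\otimes m')\{(v,v')\colon a_i<v_i<v_i'\le b_i\}.
\]
A point in place of a measure stands for the unit mass at that point. For every choice of $(a_i,b_i)_{i\le\kappa}$, let $f$ be the vector of the $3\kappa+1$ functions
\[
1,\qquad\ind\{v_i\le a_i\},\qquad\ind\{v_i\le b_i\},\qquad K_i(v,\nu)/B_i\qquad(i\le\kappa).
\]
Define $g$ in the same way, with $K_i(\mu,v)/A_i$ in the last place. All these functions are non-random and take values in $[0,1]$. Write $f_\lambda=\langle\lambda,f\rangle$.

There are at most $(2\bar n)^{2\kappa}$ choices of grid points, and the unit ball of the $\ell_1$ norm has a $1/\bar n$-net with at most $(3\bar n)^{3\kappa+1}$ elements. Apply Bernstein's inequality to $f_\lambda$ and $f_\lambda^2$ for $\lambda$ in the net, and use $f_\lambda^4\le f_\lambda^2$. By a union bound and approximation from the net, with probability at least $1-2^{-\kappa}\delta/3$,
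\begin{equation}\label{eq:E1}
|(\hat\mu-\mu)f_\lambda|+|(\hat\mu-\mu)f_\lambda^2|\lesssim(\tau_0\,\mu f_\lambda^2)^{1/2}+\tau_0
\end{equation}
for all choices of grid points and all $\|\lambda\|_1\le1$. The analogous statement for $\nu$, $g$ and $\tau_1$ holds with the same probability.

We record two consequences of \eqref{eq:E1}. First, $\mu f_\lambda^2+\tau_0$ and $\hat\mu f_\lambda^2+\tau_0$ agree up to a constant factor. Second,
\begin{equation}\label{eq:int}
|(\hat\mu-\mu)\{v_i\in I\}|\lesssim(\tau_0\,\mu\{v_i\in I\})^{1/2}+\tau_0\qquad\text{for every interval }I.
\end{equation}
For intervals between grid points, this is \eqref{eq:E1} applied to half the difference of two indicators. In particular, each grid cell has mass $\lesssim\tau_0$ under both measures, which gives the general case.

Now condition on a non-diseased sample that satisfies \eqref{eq:E1}. By \eqref{eq:int}, the function $K_i(\hat\mu-\mu,\cdot)$ is bounded by a multiple of $(\tau_0A_i)^{1/2}$. It vanishes outside a set of $\nu$-probability at most $B_i$, and $B_i\ge\tau_1$. Bernstein's inequality for the diseased sample and a union bound show that, with conditional probability at least $1-2^{-\kappa}\delta/3$,
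\begin{equation}\label{eq:E2}
|K_i(\hat\mu-\mu,\hat\nu-\nu)|\lesssim(\tau_0A_i\,\tau_1B_i)^{1/2}
\end{equation}
for all $i$ and all grid points. We work on the intersection of these three events with $\{\hat P\in\bar\cp\}$. From now on, constants depend on $\kappa$ and $M$.

\emph{Step 2: matching the linear terms.} Fix $Q^*=(\mu^*,\nu^*)$ as in the lemma and any choice of grid points. Let $o$ be the non-diseased component of $O'$. By \eqref{eq:H}, \eqref{eq:E1} and the comparability of second moments, there is a constant $C$ with
\[
\langle\lambda,\mu^*f-of\rangle\le C(\tau_0\,of_\lambda^2)^{1/2}+C\tau_0\|\lambda\|_1
\]
for $\|\lambda\|_1=1$, and hence for all $\lambda$ by homogeneity. The right-hand side is the support function of the compact convex set
\[
\{o(\zeta f)\colon o\zeta^2\le C^2\tau_0\}+[-C\tau_0,C\tau_0]^{3\kappa+1}.
\]
So $\mu^*f-of$ belongs to this set. Since the first component of $f$ is the constant $1$, the corresponding $\zeta$ satisfies $|o\zeta|\le C\tau_0$. Apply Lemma~\ref{lem:tilt}, and do the same in the diseased group. We obtain a pair $Q^\circ=(\mu^\circ,\nu^\circ)$, absolutely continuous with respect to $O'$ in each component, such that
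\begin{equation}\label{eq:match}
D(O',Q^\circ)\lesssim L,\qquad\|\mu^\circ f-\mu^*f\|_\infty\lesssim\tau_0,\qquad\|\nu^\circ g-\nu^*g\|_\infty\lesssim\tau_1.
\end{equation}
In particular $Q^\circ\in\bar\cp$, and $Q^\circ\in\cp$ if $O'=P$.

\emph{Step 3: the bilinear remainder.} Fix a marker and drop its index. Let $(m,m')$ be $Q^*$ or $Q^\circ$, and let $(o,o')$ now denote $O$ or $O'$, respectively. By bilinearity,
\begin{equation}\label{eq:bil}
K(m,m')=K(m,\nu)+K(\mu,m')-K(\mu,\nu)+K(m-\mu,m'-\nu).
\end{equation}
By \eqref{eq:H} and \eqref{eq:int}, the total variation of $m-o$ on the set where the marker lies in $(a,b]$ is $\lesssim(\tau_0A)^{1/2}$. By \eqref{eq:int}, the same bound holds for the modulus of the value of $o-\mu$ on every subinterval of $(a,b]$. The corresponding bounds for $m'-o'$ and $o'-\nu$ are $\lesssim(\tau_1B)^{1/2}$.

Insert $m-\mu=(m-o)+(o-\mu)$ and $m'-\nu=(m'-o')+(o'-\nu)$ in the last term of \eqref{eq:bil}. Three of the four resulting terms contain $m-o$ or $m'-o'$. In each of them, integrate the other factor first, which evaluates it on a subinterval, and then use the total variation bound. The fourth term is zero or is covered by \eqref{eq:E2}. Thus
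\[
|K(m-\mu,m'-\nu)|\lesssim(\tau_0A\,\tau_1B)^{1/2}\le\tau_0B+\tau_1A.
\]
Write $K^*=K(\mu^*,\nu^*)$ and $K^\circ=K(\mu^\circ,\nu^\circ)$, and mark the curves of $Q^*$ and $Q^\circ$ in the same way. With \eqref{eq:match} and \eqref{eq:bil}, we get $|K^\circ-K^*|\lesssim\tau_0B+\tau_1A$.

Put $A^\circ=x^\circ(a)-x^\circ(b)$ and $B^\circ=y^\circ(b)-y^\circ(a)$. The bounds above give $|A^\circ-A|\lesssim(\tau_0A)^{1/2}$, so $A\lesssim A^\circ+\tau_0$. Likewise $B\lesssim B^\circ+\tau_1$. Applied to a single grid cell, they show that its masses under $\mu^*$ and $\nu^*$ are $\lesssim\tau_0$ and $\lesssim\tau_1$. Hence there is a constant $C'$, which does not depend on the chosen grid points, such that $\eps=C'(\tau_0,\tau_1)$ has the following properties for every marker:
\begin{itemize}
\item[(i)] between neighbouring grid points, $z^*$ changes by at most $\eps$;
\item[(ii)] at $a$ and at $b$, the curves $z^\circ$ and $z^*$ differ by at most $\eps$;
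\item[(iii)] $K^*\le K^\circ+\eps_0B^\circ+\eps_1A^\circ+\eps_0\eps_1$.
\end{itemize}

\emph{Step 4: absorbing the remainder.} We now choose the grid points, separately for each marker. Let its window be $W=\{w\colon l\le w\le u\}$. Call a grid point $t$
\begin{align*}
&\emph{early}&&\text{if }x^*(t)>u_0\ \text{ or }\ y^*(t)<l_1+5\eps_1,\\
&\emph{late}&&\text{if }y^*(t)>u_1\ \text{ or }\ x^*(t)<l_0+5\eps_0.
\end{align*}
The point $-\infty$ is early and $+\infty$ is late. Let $a$ be the last early point, and let $b$ be the first late point with $b\ge a$. Construct $Q^\circ$ for these choices, and obtain $Q$ by applying Lemma~\ref{lem:shift} with $6\eps$ to each marker in turn. Then $D(O',Q)\lesssim L$, and $Q\in\cp$ if $O'=P$.

It remains to show that $|W\cap\Omega[Q]|\ge|W\cap\Omega[Q^*]|$. Put $w^*=(x^*(a),y^*(b))$ and $R=\{w\le w^*-\eps\}$. We argue separately inside and outside $R$.

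Inside $R$, \eqref{eq:area} gives $|R\cap\Omega[Q^*]|\le K^*$. If $a=b$, this is zero. Suppose $a<b$. The successor of $a$ is not early and the predecessor of $b$ is not late, so (i) gives
\[
w^*-\eps\le u\qquad\text{and}\qquad(x^*(b),y^*(a))\ge l+4\eps.
\]
Consider the set
\[
S=\{w\in\Rbb^2\colon w\le(x^\circ(a),y^\circ(b))+\eps,\ \ w>z^\circ(t)\text{ for some }t\in[a,b]\}.
\]
It consists of the set of area $K^\circ$ from \eqref{eq:area}, two strips of areas $\eps_0B^\circ$ and $\eps_1A^\circ$, and a corner of area $\eps_0\eps_1$. So $|S|\ge K^*$ by (iii). By (ii), every $w\in S$ satisfies $l+3\eps\le w\le w^*+2\eps$. Therefore $S-3\eps\subset W\cap R\cap\Omega[Q]$, and this intersection has area at least $K^*$.

Outside $R$, let $w\in W$ satisfy $w>z^*(t)$ for some $t$. Suppose first that $w_1>y^*(b)-\eps_1$. Since $b$ is late, there are two possibilities. If $x^*(b)<l_0+5\eps_0$, then $w_0>x^*(b)-5\eps_0$. If $y^*(b)>u_1$, then $y^*(b)>y^*(t)$, so $t<b$ and $w_0>x^*(b)$. In both cases $w>z^*(b)-5\eps\ge z^\circ(b)-6\eps$, and hence $w\in\Omega[Q]$. Otherwise $w_0>x^*(a)-\eps_0$, and the same argument with the early point $a$ and the coordinates exchanged gives $w>z^\circ(a)-6\eps$. Thus $(W\setminus R)\cap\Omega[Q^*]\subset\Omega[Q]$, which completes the proof.
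\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_1$ be the constant $M'$ of Lemma~\ref{lem:transfer} for $M=1$, and let $C_2$ be the one for $M=C_1$. Use the lemma with $W_i=W$. If the signs satisfy $\sigma_ic_i\ge0$, it produces a pair whose contrast is at least that of $Q^*$. With the opposite signs, it produces one whose contrast is at most that of $Q^*$. The cases $O=P$ and $O=\hat P$ give the two inclusions in (a).

If $P\in\ch_{c,W}$, the lemma with $O=Q^*=P$ produces an element of $\hat{\mathcal B}$ with nonpositive contrast, so the hypothesis is retained. If $\ch_{c,W}$ is retained, the lemma with $O=\hat P$ produces $Q\in\ch_{c,W}$ with $D(P,Q)\le C_2L$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
The laws of the data under $P$ and $Q$ have total variation distance at most $D(P,Q)^{1/2}$. In (a), this distance is at least $0.4$ for every $Q\in\ch$. In (b), if $D(P,Q)\le1/100$, the interval contains the contrast of $Q$ with $P$-probability at least $0.8$. It thus contains any two such values with probability at least $0.6$. Let the two values tend monotonically to the end points of $J_{c,W}(P,1/100)$.
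\end{proof}

Part (c) is proved together with Theorem~\ref{thm:minimax} below.

\subsection*{Comparison of the sample sizes}

From now on $\kappa=2$. For cut-offs $s$ and $t$ of markers 1 and 2, put
\[
(d_0,d_1)=z_2(t)-z_1(s)=\big(F_1(s)-F_2(t),\ G_2(t)-G_1(s)\big).
\]
These are the gains of marker 1 in specificity and sensitivity. With $U=\{v_1\le s,\,v_2>t\}$ and $V=\{v_1>s,\,v_2\le t\}$, we have
\[
d_0=P^{(0)}(U)-P^{(0)}(V),\qquad d_1=P^{(1)}(V)-P^{(1)}(U).
\]
Let $\pi_j=P^{(j)}(U\cup V)$ be the probability that the two diagnoses disagree in group $j$. By \eqref{eq:H}, passing from $P$ to $Q$ changes $d_j$ by at most
\begin{equation}\label{eq:dj}
2h(P,Q)\sqrt{\pi_j}+h^2(P,Q).
\end{equation}

\begin{lemma}\label{lem:witness}
Let $P\in\cp$.
\begin{itemize}
\item[(a)] If $z_1(s)<w<z_2(t)$, the two-way window with corner $w$ has $\theta_W(1)>0=\theta_W(2)$.
\item[(b)] $P\in\ch_*$ if and only if $\min(d_0,d_1)\le0$ for all $s,t$.
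\item[(c)] If $\eps>0$ and $\min(d_0,d_1)\le\eps$ for all $s,t$, then $h^2(P,\ch_*)\le4\eps$.
\item[(d)] If $0<\eps\le1/4$ and $\min_j(d_j-\sqrt\eps\,\pi_j)\le\eps$ for all $s,t$, then $h^2(P,\ch_*)\lesssim\eps$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the monotonicity of the curves, and it implies the ``only if'' in (b). The function $x_2-y_2$ runs continuously from $1$ to $-1$, so for every $s$ there is $t$ with $d_0=d_1$. If $\min(d_0,d_1)\le\eps$ everywhere, this $t$ satisfies $z_1(s)\ge z_2(t)-(\eps,\eps)$. For $\eps=0$ this proves the rest of (b). For $\eps>0$, Lemma~\ref{lem:shift} applied to marker 2 proves (c).

For (d), put $\lambda=\sqrt\eps$ and $\phi_j=d_j-\lambda\pi_j$, that is,
\[
\phi_0=(1-\lambda)P^{(0)}(U)-(1+\lambda)P^{(0)}(V),\qquad\phi_1=(1-\lambda)P^{(1)}(V)-(1+\lambda)P^{(1)}(U).
\]
Both are continuous in $(s,t)$. When $s$ increases or $t$ decreases, $\phi_0$ does not decrease and $\phi_1$ does not increase. Hence $E=\{\phi_0\ge\phi_1\}\subset\Rbb^2$ is closed and stable under such moves. Along each line $s+t=\text{const}$, the difference $\phi_0-\phi_1$ runs from $-2$ to $2$, so the line meets the boundary of $E$.

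Regard $E$ as a subset of the sample space, and let $\chi=1$ on $E$ and $\chi=-1$ elsewhere. Multiply $P^{(0)}$ by $1+\lambda\chi$ and $P^{(1)}$ by $1-\lambda\chi$. Let $\tilde d_j$ be the differences of the masses of $U$ and $V$ under these measures, with the signs used for $d_j$. At a boundary point $(s,t)$ of $E$, the interior of $V$ lies in $E$ and the interior of $U$ lies outside $E$. There we have $\tilde d_j=\phi_j$ and $\phi_0=\phi_1$, so $\tilde d_0,\tilde d_1\le\eps$.

From a point of $E$ we reach the boundary by decreasing $s$ and increasing $t$, which does not decrease $\tilde d_1$. So $\tilde d_1\le\eps$ on $E$, and similarly $\tilde d_0\le\eps$ outside $E$. After normalization we obtain $Q\in\cp$ with $h^2(P,Q)\lesssim\lambda^2=\eps$ and $\min(d_0,d_1)\le2\eps$ everywhere. Apply (c) to $Q$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $P$ be $\Lambda$-regular and $\eps>0$. If some $(s,t)$ satisfies $d_j\ge\sqrt\eps\,\pi_j+\eps$ for $j=0,1$, then $N_{\mathrm{part}}\le C_\Lambda\eps^{-3/2}$.
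\end{lemma}

\begin{proof}
Constants depend on $\Lambda$. Put $d=d_0+d_1\ge2\eps$, $\ell=\sqrt\eps/\Lambda$ and $\Delta=r_2-r_1$. Then $\Delta(x_2(t))\ge d_1+d_0/\Lambda\ge d/\Lambda$. Move away from $x_2(t)$ in a direction in which the derivative of $\Delta$ is nonnegative. Since $\Delta'$ is $2\Lambda$-Lipschitz, $\Delta$ stays at or above $d/\Lambda-\Lambda\ell^2\ge d/(2\Lambda)$ over a distance $\ell$. As $\Delta(0)=\Delta(1)=0$, we obtain an interval $I=[\bar x,\bar x+\ell]\subset(0,1)$ that contains $x_2(t)$ and on which $\Delta\ge d/(2\Lambda)$. From $\Delta(x)\le\Lambda x$ we also get $\bar x\ge d/(2\Lambda^2)$.

For each $t'$ with $x_2(t')\in I$, choose $s'$ with $x_1(s')=x_2(t')-d/(4\Lambda^2)$. At $(s',t')$ the gains satisfy $d_0'=d/(4\Lambda^2)$ and $d_1'\ge d/(2\Lambda)-\Lambda d_0'=d/(4\Lambda)$. Each of the four error rates differs from its value at $(s,t)$ by $\lesssim\ell+d$. Hence $\pi_j'-\pi_j\lesssim\ell+d$, and so $\sqrt\eps\,\pi_j'+\eps\lesssim d$.

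Let $Q\in\cp$ satisfy $h^2(P,Q)\le\vartheta\eps^{3/2}$, where $\vartheta\le1$ is a small constant. By \eqref{eq:dj}, the gains $d_j'$ change by at most $2\sqrt\vartheta\,(\sqrt\eps\,\pi_j'+\eps)$. For small $\vartheta$ they remain positive under $Q$, for all the pairs $(s',t')$.

Take the two-way window $W$ with corner $w=(\bar x+2\ell/3,\ r_2(\bar x+\ell/3))$. Let $t_-<t_0<t_+$ be cut-offs at which $x_2$ equals $\bar x+\ell$, $\bar x+\ell/2$ and $\bar x$. Under $P$,
\[
x_2(t_-)>w_0,\qquad y_2(t_+)>w_1,\qquad z_2(t_0)<w,
\]
each with a margin of at least $\ell/(6\Lambda)$. Error rates change by at most $h(P,Q)\le\sqrt\vartheta\,\Lambda\ell$, so these inequalities persist under $Q$ for small $\vartheta$. Under $Q$, therefore, only cut-offs $t'\in[t_-,t_+]$ contribute to $W\cap\Omega_2$, and each of them satisfies $z_1(s')<z_2(t')$. This gives $W\cap\Omega_2\subset W\cap\Omega_1$. For $t'=t_0$, the open rectangle between $z_1(s')$ and $z_2(t')$ lies in the difference of these two sets. Hence $Q\notin\ch_W$.
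\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
By Lemma~\ref{lem:witness}(a) and (b), $N_*$ is finite. Also $N_*\ge1/4$, because $h^2(P,Q)\le4$.

(a) By Lemma~\ref{lem:witness}(c), some $(s,t)$ has $d_0,d_1>1/(5N_*)$. Let $w$ be the midpoint of $z_1(s)$ and $z_2(t)$. The inequalities $z_1(s)<w<z_2(t)$ persist under every $Q$ with $h(P,Q)\le1/(10N_*)$. Apply Lemma~\ref{lem:witness}(a).

(d) For the same $(s,t)$, the rectangle between $z_1(s)$ and $z_2(t)$ lies in $\Omega_1\setminus\Omega_2$. If $\Omega_2\subset\Omega_1$, the total AUCs thus differ by more than $1/(25N_*^2)$. Each total AUC is the probability of an event concerning $(\xi,\eta)$, so it changes by at most $h(P,Q)$. This proves the claim.

(c) Let $\eps$ be a sufficiently small absolute multiple of $1/N_*$. By Lemma~\ref{lem:witness}(d), the assumption of Lemma~\ref{lem:smooth} holds.

(b) Let $0<\tau<1/2$, and put $e(u)=2\{\tau\min(u,1-u)\}^{1/2}+\tau$. By \eqref{eq:H}, an error rate $u$ changes by at most $e(u)$ if $h^2(P,Q)\le\tau$. Apply $e$ to each coordinate. If some $(s,t)$ satisfies
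\begin{equation}\label{eq:sep}
z_1(s)+e(z_1(s))<z_2(t)-e(z_2(t)),
\end{equation}
then a corner $w$ between the two sides and Lemma~\ref{lem:witness}(a) give $N_{\mathrm{part}}\le1/\tau$.

Suppose that no $(s,t)$ satisfies \eqref{eq:sep}. The function $\psi(u)=2\{\tau\min(u,1-u)+\tau^2\}^{1/2}-2\tau$ satisfies
\[
\psi(0)=\psi(1)=0,\qquad\psi\ge e-3\tau,\qquad\int_0^1\psi'(u)^2\,du=2\tau\log\Big(1+\frac1{2\tau}\Big).
\]
Put $\rho=2\gamma^{-1}\int\psi'^2$. For centred $f_1(\xi(1))$ and $f_2(\xi(2))$ in $L^2(P^{(0)})$, the definition of the gap gives $\|f_1+f_2\|^2\ge\gamma(\|f_1\|^2+\|f_2\|^2)$. Each $x_i(\xi(i))$ is uniformly distributed. Hence the linear functional
\[
f_1+f_2\mapsto\ew\big[f_1\,\psi'(x_1(\xi(1)))\big]-\ew\big[f_2\,\psi'(x_2(\xi(2)))\big]
\]
is well defined and has squared norm at most $\rho$. Its Riesz representer $\zeta$ in the closure of these sums is centred, has $\ew\zeta^2\le\rho$, and satisfies
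\[
\ew[\zeta\,\ind\{\xi(1)>s\}]=\psi(x_1(s)),\qquad\ew[\zeta\,\ind\{\xi(2)>t\}]=-\psi(x_2(t)).
\]
Do the same with $y_1,y_2$ in the diseased group. Lemma~\ref{lem:tilt} then yields $Q\in\cp$ with $h^2(P,Q)\le8\rho$ whose curves are within $2\rho$ of $z_1+\psi(z_1)$ and $z_2-\psi(z_2)$. Since \eqref{eq:sep} fails everywhere, $Q$ has $\min(d_0,d_1)\le6\tau+4\rho$ everywhere. Lemma~\ref{lem:witness}(c) and the triangle inequality give $1/N_*\lesssim\gamma^{-1}\tau\log(1/\tau)$.

This is false if $\tau$ is a sufficiently small absolute multiple of $\gamma/\{N_*\log(2+N_*/\gamma)\}$. Hence $N_{\mathrm{part}}\lesssim\gamma^{-1}N_*\log(2+N_*/\gamma)$, which is the claim if $\gamma\ge1/N_*$. For smaller $\gamma$ the claim follows from (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor} and Theorem~\ref{thm:minimax}(a)]
By Theorem~\ref{thm:main}, $\ch_W$ is rejected with probability at least $1-\delta$ if $n>C_2N_W\log(2n/\delta)$. If $N_W\le N'$ and $N'\ge1$, this holds as soon as $n$ exceeds a sufficiently large multiple of $N'\log(N'/\delta)$. Theorem~\ref{thm:lower}(a) gives $N_W\le7n_0$ in part (a) of the corollary and $N_*\le7n_0$ in part (b). Part (a) follows at once, and part (b) follows with Theorem~\ref{thm:eff}(b). Theorem~\ref{thm:minimax}(a) follows with Theorem~\ref{thm:eff}(c).
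\end{proof}

\subsection*{Lower bounds for unknown alternatives}

The first argument below is the usual mixture over locations, as in \cite{duembgen}. The second uses priors with matching moments, an idea due to \cite{lepski} that was applied to positivity hypotheses in \cite{juditsky}.

\begin{proof}[Proof of Theorems~\ref{thm:lower}(c) and \ref{thm:minimax}(b)]
Divide $(0,1)$ into $k$ blocks of equal length, and put $M=1/(13k)$. For $b\in[-M,M]^k$ define $P_b$ as follows. In the diseased group, $\eta(1)=\eta(2)$ has density $\exp(v)/(\exp(1)-1)$ on $(0,1)$. In the non-diseased group, a block $j$ is drawn uniformly. Given $j$, the two markers are independent and lie in that block, $\xi(2)$ is uniform, and $\xi(1)$ has density $k\{1+b_j\sin(2\pi kv)\}$.

The marginal density of $\xi(1)$ is $1/2$-Lipschitz, with values in $[12/13,14/13]$. So both likelihood ratios are increasing, both ROC curves are concave, and $P_b$ is $\Lambda$-regular for an absolute $\Lambda$. On block $j$ we have $F_1(v)-v=b_j\sin^2(\pi kv)/(\pi k)$. By Lemma~\ref{lem:witness}(b), $P_b\in\ch_*$ if all $b_j\le0$.

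If $b_j=a>0$, let $s_j$ be the centre of block $j$, and put $\omega=a/(\pi k)$ and $t_j=s_j+\omega/2$. At $(s_j,t_j)$,
\begin{equation}\label{eq:block}
d_0=\omega/2,\qquad\pi_0\le1/k,\qquad\omega/4\le d_1=\pi_1\le\omega.
\end{equation}

\emph{Theorem~\ref{thm:lower}(c).} Let $P_j$ have $b_j=M$ and all other coordinates zero. By \eqref{eq:block}, Lemma~\ref{lem:smooth} applies with $\eps$ a small multiple of $k^{-2}$, so $N_{\mathrm{part}}(P_j)\lesssim k^3$. Let $\mathcal L_j$ be the likelihood ratio of the data under $P_j$ relative to $b=0$. Under $b=0$ we have $\ew\mathcal L_j\mathcal L_{j'}=1$ for $j\ne j'$ and $\ew\mathcal L_j^2=\{1+M^2/(2k)\}^n$. If $n\le k^3\log k$, the variance of $k^{-1}\sum_j\mathcal L_j$ is at most $k^{-1/2}$. The average power of a level $\delta$ test over $P_1,\dots,P_k$ is then at most $\delta+k^{-1/4}/2$, which is less than $1/2$ for $k\ge3$. Choose $k$ as a small multiple of $N^{1/3}$.

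\emph{Theorem~\ref{thm:minimax}(b).} Let $m=\lceil\log(10k)\rceil$ and $a=M/m^2$. We first show that $N_*(P_b)\lesssim a^{-2}$ if the set $S=\{j\colon b_j=a\}$ has at least $k/4$ elements. Let $Q\in\ch_*$ and $h=h(P_b,Q)$. If $d_1(s_j,t_j)\le0$ under $Q$ for some $j\in S$, then \eqref{eq:dj} and \eqref{eq:block} give $h^2\gtrsim\omega\gtrsim a^2$. Otherwise, Lemma~\ref{lem:witness}(b) shows that $Q^{(0)}f\le0$ for
\[
f(v)=\sum_{j\in S}\big(\ind\{v_1\le s_j\}-\ind\{v_2\le t_j\}\big).
\]
Here $P_b^{(0)}f\gtrsim a$ and $|f|\le k$. Moreover $P_b^{(0)}f^2\le1$, because both markers lie in the same block. So \eqref{eq:H} gives $a\lesssim h+kh^2$, and again $h^2\gtrsim a^2$.

Next, let $u_0,\dots,u_m$ be the extremal points of the Chebyshev polynomial $T_m$, mapped affinely to $[-M,0]$. Let $\lambda_0,\dots,\lambda_m$ be the values at $a$ of their Lagrange basis polynomials. Then $a^r=\sum_i\lambda_iu_i^r$ for $0\le r\le m$. The $\lambda_i$ alternate in sign, so
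\[
\sum_i|\lambda_i|=T_m(1+2/m^2)\le\cosh2<4.
\]
Put $Z=\sum_i\lambda_i^+=1+\sum_i\lambda_i^-<5/2$. Let $\Pi_0$ give mass $\lambda_i^+/Z$ to $u_i$. Let $\Pi_1$ give mass $\lambda_i^-/Z$ to $u_i$ and mass $1/Z>0.4$ to $a$. These probability measures have the same first $m$ moments. Draw $b_1,\dots,b_k$ independently from $\Pi_0$ or from $\Pi_1$. In the first case $P_b\in\ch_*$. In the second, $S$ has at least $k/4$ elements with probability at least $0.9$ when $k$ is large.

Condition on the block labels of the non-diseased subjects, and let $n_j$ be the number in block $j$. Under both mixtures the blocks are then independent, and only the values of marker 1 depend on $b$. In block $j$, their likelihood ratio relative to $b_j=0$ is $\prod\{1+b_j\sin(2\pi kv)\}$, the product being taken over the $n_j$ observed values. Products of the sines over distinct subsets of the observations are orthogonal. Expanding, we see that the squared total variation distance between the two mixtures in this block is at most $\sum_{r>m}\binom{n_j}rM^{2r}$. Since $\ew\binom{n_j}r\le(n/k)^r/r!$, Jensen's inequality bounds the total variation distance between the full mixtures by
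\[
k\Big(\sum_{r>m}\frac{(nM^2/k)^r}{r!}\Big)^{1/2}.
\]
If $n\le mk^3$, then $nM^2/k\le m\exp(-3)$, the $r$th term is at most $\exp(-2r)$, and the bound is at most $k\exp(-m)\le0.1$. A level $\delta$ test thus has average power at most $0.2$ under the second mixture. Its power cannot be at least $1/2$ for all $b$ in the support with at least $k/4$ coordinates equal to $a$. Finally, choose $k$ as a small multiple of $N^{1/2}/\log^2N$. Then these $P_b$ satisfy $N_*\le N$, and $mk^3\gtrsim N^{3/2}/\log^5N$.
\end{proof}

\subsection*{The examples}

\begin{proof}[Proof of Proposition~\ref{prop:binormal}]
With probability $2v$, replace $\eta(1)$ by a uniform value in $[-T-1,-T]$. For large $T$, the total AUC of marker 1 drops below $1-v$. The squared Hellinger distance is at most $4v$, which proves the first bound.

Put $u=\Phi(-m_2/2)$, so that $z_2(m_2/2)=(u,u)$. Since $\Phi(-x-y)\le\exp(-xy)\Phi(-x)$ for $x,y\ge0$, both coordinates of $z_1(m_1/2)$ are at most $\exp(-1/4)\,u<0.8\,u$. By \eqref{eq:H}, the corner $(0.9\,u,0.9\,u)$ remains strictly between these two points whenever $h^2(P,Q)\le u/1000$. Lemma~\ref{lem:witness}(a) gives $N_{\mathrm{part}}\le1000/u$. By the Gaussian tail bounds, $v$ is of order $m_2u^2$ and $\log(1/v)$ is of order $m_2^2$. This proves the second bound.
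\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Let $\omega=1/N$. The markers are independent in both groups, take values in $(0,1)$, and are uniform in the non-diseased group. Curve 2 is the polygon with vertices
\[
(0,1),\qquad(\omega,1-4\omega),\qquad(1/3,1/3),\qquad(1,0).
\]
Curve 1 has the additional vertex $(\omega/2,1-5\omega/2)$. For small $\omega$ both ROC curves are concave, $\Omega_2\subset\Omega_1$, and the total AUCs differ by $\omega^2/4$.

The corner $(0.55\,\omega,1-2.45\,\omega)$ lies between the additional vertex and the point $(0.6\,\omega,1-2.4\,\omega)$ of curve 2, with margins $\omega/20$. All error rates involved are within $3\omega$ of $0$ or $1$. So \eqref{eq:H} and Lemma~\ref{lem:witness}(a) give $N_{\mathrm{part}}\lesssim1/\omega$.

The total AUC of marker 2 equals $\ew\,\eta(2)$. The density of $\eta(2)$ is at most $4$, so its variance is at least $1/192$. Multiply $P^{(1)}$ by $1+48\,\omega^2\{v_2-\ew\,\eta(2)\}$. This raises the total AUC of marker 2 by at least $\omega^2/4$ and, by independence, leaves the distribution of marker 1 unchanged. The squared Hellinger distance is $\lesssim\omega^4$.
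\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kink}]
Put $g=\max(\gamma_0,1/N)$ and $\omega=(g/N)^{1/2}\le g$. For $u=(u_0,u_1)$ near $(1/4,1/4)$, define $P_u$ as follows. Each marker first assigns a positive or negative label to the subject. In group $j$, the label of marker 2 is wrong with probability $u_j$ and that of marker 1 with probability $u_j-\omega$. With probability $g$ the two labels are drawn independently. Otherwise they are coupled so that marker 1 errs only if marker 2 does.

Given the labels, the markers are independent. They lie in $(0,1)$ for a negative label and in $(1,2)$ for a positive one. Marker 1 is uniform on its interval. Marker 2 is uniform on each half of its interval, and it falls into the upper half with probability $1/3$ for non-diseased and $2/3$ for diseased subjects.

In each group, the joint law is a mixture, with weight $g$, of the product of its marginals and another law with the same marginals. Hence $\gamma\ge g$. Let $P=P_u$ with $u=(1/4,1/4)$. At $s=t=1$ we have $d_j=\omega$ and $\pi_j\le2g$. By \eqref{eq:dj} and Lemma~\ref{lem:witness}(b), $N_*\lesssim g/\omega^2=N$.

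Curve 2 of $P$ is a polygon with slopes $-6,-3/2,-2/3,-1/6$ and middle vertex $u$. Curve 1 has slopes $-3+O(\omega)$ and $-1/3+O(\omega)$, with its vertex at $u-(\omega,\omega)$. So both ROC curves are concave. Moreover, $\Omega_1\setminus\Omega_2$ lies in a square with centre $u$ and side $2C'\omega$, for an absolute constant $C'$. The last statement holds uniformly for all $u$ in a fixed neighbourhood of $(1/4,1/4)$.

Let $P'=P_{u'}$ with $u'=u+(k\omega,-k\omega)$, where $k$ is a large absolute constant and $N$ is large. The probability of each pair of labels changes by a factor $1+O(k\omega)$, so $h^2(P,P')\lesssim k^2\omega^2$.

Suppose that a window $W$ has $\theta_W(1)>\theta_W(2)$ under both $P$ and $P'$. Then it meets both squares, and therefore contains
\[
[u_0+C'\omega,\ u_0+(k-C')\omega]\times[u_1-(k-C')\omega,\ u_1-C'\omega].
\]
Under $P$, for $k\omega/4\le x\le k\omega/2$, the section of $\Omega_2\setminus\Omega_1$ at $w_0=u_0+x$ runs from $u_1-2x/3$ to $u_1-x/3+O(\omega)$. For large $k$, these sections lie in $W$ and cover an area of order $k^2\omega^2$. This exceeds $(2C'\omega)^2\ge|\Omega_1\setminus\Omega_2|$, a contradiction. Thus $\ch_W$ contains $P$ or $P'$ for every window, and $N_W\gtrsim\omega^{-2}=N\min\{N,1/\gamma_0\}$.
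\end{proof}

\end{document}
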